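\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bx}{\bar x}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}

\begin{document}

\title{Families of magnified sets and primal extremal characterizations of Asplund spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate stationarity of a collection of sets is extremality of their magnifications with a common factor. The extremality model for families of sets allows each set to be magnified with its own factor. We show that this makes no difference precisely when the Banach space is Asplund. In every other Banach space, the dependence on the factors can be arbitrary: given a relatively closed cone $\Lambda$ in the open positive orthant, there are closed epi-Lipschitz sets $\Omega_1,\ldots,\Omega_n$ such that $\{\la_1\Omega_1,\ldots,\la_n\Omega_n\}$ is extremal for $\la\in\Lambda$ and transversal for $\la\notin\Lambda$. Consequently, no criterion built from dilation-invariant data, such as tangent or normal cones, characterizes transversality in a non-Asplund space. We also prove that a space is Asplund if and only if the translates of a bounded closed set and those of a proper closed subset always form a stationary pair of families.
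\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 46B03; 46B22

\section{Introduction and preliminaries}

This paper studies how extremality depends on the scales at which the individual sets are viewed. The question arises from the extension of the \emph{extremal principle} to families of sets by Cuong, Kruger \& Thao \cite{CKT}. Throughout, $X$ is a real Banach space and $n>1$.

We begin with the conventional properties, which go back to Kruger \& Mordukhovich \cite{KM} and Kruger \cite{Kru03,Kru05}.

\begin{definition}[Extremality, transversality and approximate stationarity]
\label{D1}
Let $\Omega_1,\ldots,\Omega_n\subset X$ have a common point $\bx$. The collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item extremal at $\bx$ if, for some $\rho\in(0,+\infty]$, one can find arbitrarily small vectors $a_1,\ldots,a_n$ with $\bigcap_{i=1}^n(\Omega_i-a_i)\cap B_\rho(\bx)=\emptyset$;
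\item transversal at $\bx$ if there is a constant $\eps>0$ such that $\bigcap_{i=1}^n(\Omega_i-x_i-a_i)\cap(\rho\B)\ne\emptyset$ whenever $\rho\in(0,\eps)$, $x_i\in\Omega_i\cap B_\eps(\bx)$ and $\|a_i\|<\eps\rho$ $(i=1,\ldots,n)$;
\item approximately stationary at $\bx$ if it is not transversal at $\bx$.
\end{enumerate}
\end{definition}

Extremality implies approximate stationarity. The latter property has a dual description when $X$ is \emph{Asplund}, that is, when all separable subspaces of $X$ have separable duals \cite{Phe}; see \cite[Theorem~3.7]{Kru03}.

\begin{theorem}[Extended extremal principle]
\label{EEP}
Let $X$ be Asplund, and $\Omega_1,\ldots,\Omega_n$ be closed sets containing $\bx$. They are approximately stationary at $\bx$ exactly when, for every $\eps>0$, there are $x_i\in\Omega_i\cap B_\eps(\bx)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i=1,\ldots,n)$ with
\begin{equation}
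\label{sep}
\Big\|\sum_{i=1}^nx_i^*\Big\|<\eps,\qquad\sum_{i=1}^n\|x_i^*\|=1.
\end{equation}
\end{theorem}

Mordukhovich \& Shao \cite{MS} proved that this fuzzy separation fails for some extremal collection in each non-Asplund space. Further characterizations of Asplund spaces through Fr\'echet normals, $\eps$-normals and subdifferentials are given in \cite{FM98,FM02,Mor}. These results concern specific dual objects. They do not exclude a characterization of approximate stationarity by other cones or by a different relation between them.

Building on the set-valued perturbations of \cite{MTZ}, the model of \cite[Definition~3.2]{CKT} replaces translations by members of arbitrary families.

\begin{definition}[Extremality and stationarity of families]
\label{D2}
A collection $\{\Xi_1,\ldots,\Xi_n\}$ of families of subsets of $X$ is
\begin{enumerate}
\item extremal at $\bx$ if, for some $\rho\in(0,+\infty]$ and every $\eps>0$, one can select $A_i\in\Xi_i$ with $d(\bx,A_i)<\eps$ $(i=1,\ldots,n)$ and $\bigcap_{i=1}^nA_i\cap B_\rho(\bx)=\emptyset$;
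\item stationary at $\bx$ if, for every $\eps>0$, one can select $\rho\in(0,\eps)$ and $A_i\in\Xi_i$ with $d(\bx,A_i)<\eps\rho$ $(i=1,\ldots,n)$ and $\bigcap_{i=1}^nA_i\cap B_\rho(\bx)=\emptyset$.
\end{enumerate}
\end{definition}

We need the following part of \cite[Theorem~3.4]{CKT}. Applications and later developments can be found in \cite{CKT2,CK,CKT3}.

\begin{theorem}[Extremal principle for families]
\label{FEP}
Let families $\Xi_1,\ldots,\Xi_n$ of closed sets be extremal at $\bx$. For every $\eps>0$, condition \eqref{sep} holds with some $A_i\in\Xi_i$, $x_i\in A_i\cap B_\eps(\bx)$ and $x_i^*\in N^C_{A_i}(x_i)$ $(i=1,\ldots,n)$. When $X$ is Asplund, one can take $x_i^*\in N^F_{A_i}(x_i)$.
\end{theorem}

After division by $\rho$, approximate stationarity says that the magnified sets $\rho^{-1}(\Omega_i-x_i-a_i)$ pass within $\eps$ of the origin and have no common point in $\B$. This is almost extremality of the families of magnifications of $\Omega_1,\ldots,\Omega_n$. The difference is that Definition~\ref{D2} selects the members independently, so that each set receives its own magnification factor. \emph{Does this produce the same property?}

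We prove that it does if and only if $X$ is Asplund. We also determine, for each Banach space, all possible sets of factors $(\la_1,\ldots,\la_n)$ for which $\{\la_1\Omega_1,\ldots,\la_n\Omega_n\}$ is approximately stationary. In an Asplund space, this set is empty or is the whole open positive orthant. In any other space, it can be any relatively closed subcone of the orthant (Theorem~\ref{main}). Since tangent and normal cones are unchanged by dilations, no choice of such cones extends Theorem~\ref{EEP} to even one non-Asplund space. A related construction characterizes Asplund spaces by families of translations alone (Theorem~\ref{trans}). To our knowledge, these are the first extremal characterizations of Asplund spaces that involve no normals or derivatives.

The standard counterexample to the extremal principle (see \cite[Theorem~2.20]{Mor}) consists of cones built from a rough norm, and cannot detect dilations. Our constructions start instead from a theorem of Stegall, recalled below.

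We write $\B$ and $B_\rho(x)$ for the open unit ball and the open ball of radius $\rho$ about $x$, and $d(x,\Omega)$ for the distance from $x$ to $\Omega$, with $d(x,\emptyset)=+\infty$. The Fr\'echet normal cone $N^F_\Omega(x)$ consists of all $x^*\in X^*$ with $\langle x^*,u-x\rangle\le o(\|u-x\|)$ for $u\in\Omega$, and $N^C_\Omega(x)$ is the Clarke normal cone. Both satisfy
\begin{equation}
\label{inv}
N_{\mu(\Omega-a)}(\mu(x-a))=N_\Omega(x)\qquad(\mu>0,\ a\in X).
\end{equation}
The properties in Definitions~\ref{D1} and \ref{D2} do not change under equivalent renormings.

We set $P:=(0,+\infty)^n$. A \emph{cone in $P$} is a possibly empty subset of $P$ invariant under multiplication by positive numbers. The dilation of a function $f$ by $\mu>0$ is $D_\mu f(x):=\mu f(x/\mu)$. This operation preserves Lipschitz constants, fixes linear functionals, and commutes with sums, maxima and compositions with linear operators. We fix an enumeration $(s_j)_{j\in\N}$ of the positive rationals. Every positive number is the limit of a subsequence of $(s_j)$.

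Let $\Delta:=\{0,1\}^{\N}$ be the Cantor set, and $C(\Delta)$ be the space of continuous functions on it with the maximum norm. A \emph{word} $\sigma$ is a finite sequence of zeros and ones, and $|\sigma|$ is its length. The cylinder $[\sigma]$ is the set of all $\omega\in\Delta$ beginning with $\sigma$, and $\chi_\sigma\in C(\Delta)$ is its characteristic function. We write $[\sigma_k]\to\omega$ if every neighbourhood of $\omega$ contains $[\sigma_k]$ for all large $k$. This implies $|\sigma_k|\to\infty$.

The next statement follows from \cite[Theorem~1]{Ste} once the sets of the Haar system appearing there are identified with the cylinders.

\begin{theorem}[Stegall]
\label{Ste}
Let $Y$ be a separable Banach space with nonseparable dual. There exist a linear operator $T:Y\to C(\Delta)$ with $\|T\|\le1$ and vectors $y_\sigma\in Y$, indexed by all words, such that $\|y_\sigma\|\le2$ and $\|Ty_\sigma-\chi_\sigma\|\to0$ as $|\sigma|\to\infty$.
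\end{theorem}

The paper is organized as follows. Section~\ref{S2} introduces families of magnifications and treats Asplund spaces. Section~\ref{S3} constructs sets with prescribed extremal dilations. Section~\ref{S4} deals with families of translations, and Section~\ref{S5} collects the resulting characterizations.

\section{Families of magnifications}
\label{S2}

\begin{definition}[Extremality under magnification]
Let $\bx\in\bigcap_{i=1}^n\Omega_i$. For $\delta>0$, set
\[
\Xi_i^\delta:=\{\mu(\Omega_i-x)\mid\mu>1/\delta,\ x\in B_\delta(\bx)\}\qquad(i=1,\ldots,n).
\]
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is extremal under magnification at $\bx$ if $\{\Xi_1^\delta,\ldots,\Xi_n^\delta\}$ is extremal at $0$ for every $\delta>0$.
\end{definition}

For sets containing the origin, we also define
\[
\Lambda(\Omega_1,\ldots,\Omega_n):=\{\la\in P\mid\{\la_1\Omega_1,\ldots,\la_n\Omega_n\}\text{ is approximately stationary at }0\}.
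\]

\begin{lemma}
\label{closed}
Let $\Omega_1,\ldots,\Omega_n$ be closed sets containing $0$.
\begin{enumerate}
\item $\Lambda(\Omega_1,\ldots,\Omega_n)$ is a relatively closed cone in $P$.
\item If this cone is nonempty, then $\{\Omega_1,\ldots,\Omega_n\}$ is extremal under magnification at $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A common dilation preserves transversality, so the set is a cone. To show that its complement is open, we use a Lyusternik--Graves iteration. After dilating the sets, it suffices to assume that $\{\Omega_1,\ldots,\Omega_n\}$ is transversal at $0$ with a constant $\eps\le1$, and to prove transversality of $\{\la_1\Omega_1,\ldots,\la_n\Omega_n\}$ when $\max_i|\la_i-1|<\eps/4$.

Let $\rho\in(0,\eps)$, $x_i\in\la_i\Omega_i$, $\|x_i\|<\eps/2$ and $\|a_i\|<\eps\rho$. Since $\|x_i/\la_i\|<\eps$, there is a $u\in\rho\B$ with $x_i/\la_i+a_i+u\in\Omega_i$ for all $i$. Put $x_i':=x_i+\la_i(a_i+u)$ and $a_i':=(1-\la_i)(a_i+u)$. Then
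\[
x_i'\in\la_i\Omega_i,\qquad x_i+a_i+u=x_i'+a_i',\qquad\|x_i'-x_i\|<3\rho,\qquad\|a_i'\|<\eps\rho/2.
\]
If initially $\|x_i\|<\eps/4$ and $\rho<\eps/24$, this step can be repeated with $\rho/2,\rho/4,\ldots$, because each $x_i$ moves by less than $6\rho<\eps/4$ in total. The sum $\bar u$ of the resulting vectors $u$ satisfies $\|\bar u\|<2\rho$, and $x_i+a_i+\bar u\in\la_i\Omega_i$ by closedness. This gives transversality with the constant $\eps/12$.

(ii) Let $\la$ belong to the cone, and $\delta>0$. For every $\eps>0$, there are $\rho\in(0,\eps)$, $x_i\in(\la_i\Omega_i)\cap(\eps\B)$ and $a_i\in\eps\rho\B$ such that the sets
\[
A_i:=\frac1\rho(\la_i\Omega_i-x_i-a_i)=\frac{\la_i}\rho\Big(\Omega_i-\frac{x_i+a_i}{\la_i}\Big)
\]
have no common point in $\B$. We have $d(0,A_i)\le\|a_i\|/\rho<\eps$, and $A_i\in\Xi_i^\delta$ when $\eps$ is small enough.
\end{proof}

\begin{theorem}[Magnifications in Asplund spaces]
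\label{asp}
Let $X$ be Asplund, and $\Omega_1,\ldots,\Omega_n$ be closed sets containing $\bx$. They are extremal under magnification at $\bx$ if and only if they are approximately stationary at $\bx$. If $\bx=0$, then $\Lambda(\Omega_1,\ldots,\Omega_n)$ is either empty or equal to $P$.
\end{theorem}

\begin{proof}
We may assume that $\bx=0$. The `if' part follows from Lemma~\ref{closed}(ii). Conversely, let $\eps\in(0,1)$ and apply Theorem~\ref{FEP} to the families $\Xi_i^\delta$ with $\delta:=\eps/2$. We obtain $A_i=\mu_i(\Omega_i-x_i)$ with $\mu_i>1/\delta$ and $\|x_i\|<\delta$, points $u_i\in A_i\cap(\eps\B)$, and $x_i^*\in N^F_{A_i}(u_i)$ satisfying \eqref{sep}. By \eqref{inv}, $x_i^*\in N^F_{\Omega_i}(x_i+u_i/\mu_i)$, and $\|x_i+u_i/\mu_i\|<\delta+\delta\eps<\eps$. Theorem~\ref{EEP} yields approximate stationarity.

If $\Lambda(\Omega_1,\ldots,\Omega_n)\ne\emptyset$ and $\la\in P$, then $\Lambda(\la_1\Omega_1,\ldots,\la_n\Omega_n)\ne\emptyset$. By Lemma~\ref{closed}(ii) and the first part, $\la\in\Lambda(\Omega_1,\ldots,\Omega_n)$.
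\end{proof}

The statement of Theorem~\ref{asp} is purely metric, and one might expect a proof that avoids the dual space. The next example shows that the statement fails in general, and contains the idea of the construction in Section~\ref{S3}.

\begin{example}
\label{E1}
Let $X:=\ell_1\times\R$ with the maximum norm, and $f(z):=\sum_j\max\{|z_j|-s_j,0\}$. This function is convex and $1$-Lipschitz. Its epigraph $\Omega_1$ and hypograph $\Omega_2$ are extremal at $0$.

Let $\mu>1$ and $c:=(1-1/\mu)/2$. The set $\mu\Omega_1$ is the epigraph of $D_\mu f(z)=\sum_j\max\{|z_j|-\mu s_j,0\}$. Given $t>0$, choose $j_k\to\infty$ with $s_{j_k}\to t/\mu$. For the unit vectors $e_j$ and all $u,v\in\ell_1$,
\[
D_\mu f(u+te_{j_k})\to D_\mu f(u),\qquad f(v+te_{j_k})\to f(v)+2ct.
\]
Hence, given $x_1\in\mu\Omega_1$ and $x_2\in\Omega_2$, the vector $h:=(te_{j_k},ct)$ with $k$ large satisfies $\|h\|=t$, $B_{ct/4}(x_1+h)\subset\mu\Omega_1$ and $B_{ct/4}(x_2+h)\subset\Omega_2$. Thus $\{\mu\Omega_1,\Omega_2\}$ is transversal at $0$.
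\end{example}

\section{Sets with prescribed extremal dilations}
\label{S3}

A non-Asplund space need not contain $\ell_1$. We replace the unit vectors of Example~\ref{E1} by characteristic functions of small cylinders. For $\omega\in\Delta$, $u\in C(\Delta)$ and $\mu>0$, set
\begin{equation}
\label{q}
q(\omega):=\sum_{j=1}^\infty s_j\omega_j\in[0,+\infty],\qquad
\varphi_\mu(u):=\max_{\omega\in\Delta}\big(u(\omega)-\mu q(\omega)\big).
\end{equation}
The weight $q$ is modelled on the functions used in topology to describe the Lelek fan and complete Erd\H os space; cf.\ \cite{KOT}. It is lower semicontinuous and vanishes at the zero sequence, so the maximum is finite and attained. The function $\varphi_\mu$ is $1$-Lipschitz and nonincreasing in $\mu$. Moreover, $\varphi_\mu(0)=0$ and $D_\nu\varphi_\mu=\varphi_{\nu\mu}$. For every word $\sigma$ and $t\ge0$,
\begin{equation}
\label{bump}
\varphi_\mu(u+t\chi_\sigma)=\max\Big\{\varphi_\mu(u),\ t+\max_{[\sigma]}(u-\mu q)\Big\}.
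\end{equation}

The first lemma shows that two different dilations of $\varphi_1$ can be told apart at every pair of points and at every scale.

\begin{lemma}
\label{key}
Let $\mu>\nu>0$, $u,v\in C(\Delta)$ and $t>0$. There exist $\bar\omega\in\Delta$ with $q(\bar\omega)<+\infty$ and words $\sigma_k$ with $[\sigma_k]\to\bar\omega$ such that
\[
\varphi_\mu(u+t\chi_{\sigma_k})\to\varphi_\mu(u),\qquad
\varphi_\nu(v+t\chi_{\sigma_k})\to\varphi_\nu(v)+(1-\nu/\mu)t.
\]
\end{lemma}

\begin{proof}
Let $\bar\omega$ maximize $v-\nu q$. Then $q(\bar\omega)<+\infty$. Choose $j_k\to\infty$ with $s_{j_k}\to t/\mu$, and put $\sigma_k:=(\bar\omega_1,\ldots,\bar\omega_{j_k-1},1)$. We have $[\sigma_k]\to\bar\omega$ and
\[
\min_{[\sigma_k]}q=\sum_{j<j_k}s_j\bar\omega_j+s_{j_k}\to q(\bar\omega)+t/\mu.
\]
For any $w\in C(\Delta)$ and $\theta>0$, continuity of $w$ and \eqref{bump} give
\[
\varphi_\theta(w+t\chi_{\sigma_k})\to\max\big\{\varphi_\theta(w),\ w(\bar\omega)-\theta q(\bar\omega)+(1-\theta/\mu)t\big\}.
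\]
For $(w,\theta)=(u,\mu)$, the second entry does not exceed the first. For $(w,\theta)=(v,\nu)$, the second entry equals $\varphi_\nu(v)+(1-\nu/\mu)t$.
\end{proof}

Next we encode a single inequality between two factors. Indices in $\{1,\ldots,n\}$ are read cyclically, so that $n+1$ means $1$.

\begin{lemma}
\label{block}
Let $j\in\{1,\ldots,n\}$ and $\alpha>0$. There exist $3$-Lipschitz functions $g_1,\ldots,g_n$ on $C(\Delta)$, vanishing at $0$, with the following properties for every $\la\in P$.
\begin{enumerate}
\item If $\la_j\le\alpha\la_{j+1}$, then $\sum_{i=1}^nD_{\la_i}g_i\ge0$.
\item Let $\la_j>\alpha\la_{j+1}$ and $c:=1-\alpha\la_{j+1}/\la_j$. For any $u_1,\ldots,u_n\in C(\Delta)$ and $t>0$, there are words $\sigma_k,\tau_k$ with $|\sigma_k|,|\tau_k|\to\infty$ such that $h_k:=t\chi_{\sigma_k}+ct\chi_{\tau_k}$ satisfies
\[
D_{\la_i}g_i(u_i+h_k)\to D_{\la_i}g_i(u_i)-ct/n\qquad(i=1,\ldots,n).
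\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega^i\in\Delta$ have a zero in position $i$ and ones elsewhere. Thus $q(\omega^i)=+\infty$. The functionals $l_i(u):=u(\omega^i)-\frac1n\sum_{r=1}^nu(\omega^r)$ have norms at most $2$ and sum to zero. Set
\[
g_j:=l_j+\varphi_1,\qquad g_{j+1}:=l_{j+1}-\varphi_\alpha,\qquad g_i:=l_i\quad(i\ne j,j+1).
\]
With $\mu:=\la_j$ and $\nu:=\alpha\la_{j+1}$, we have $\sum_iD_{\la_i}g_i=\varphi_\mu-\varphi_\nu$. This proves (i).

In case (ii), take $\bar\omega$ and $\sigma_k$ from Lemma~\ref{key} with $u:=u_j$ and $v:=u_{j+1}$. Let $\tau_k$ consist of the first $k$ entries of $\omega^{j+1}$. Since $\min_{[\tau_k]}q\to+\infty$, formula \eqref{bump} shows that, for large $k$, adding $ct\chi_{\tau_k}$ to the argument changes neither $\varphi_\mu(u_j+t\chi_{\sigma_k})$ nor $\varphi_\nu(u_{j+1}+t\chi_{\sigma_k})$. Therefore
\[
\varphi_\mu(u_j+h_k)\to\varphi_\mu(u_j),\qquad
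\varphi_\nu(u_{j+1}+h_k)\to\varphi_\nu(u_{j+1})+ct.
\]
The points $\bar\omega,\omega^1,\ldots,\omega^n$ are distinct. For large $k$, we thus have $h_k(\omega^{j+1})=ct$ and $h_k(\omega^i)=0$ for $i\ne j+1$. Hence $l_{j+1}(h_k)=ct-ct/n$ and $l_i(h_k)=-ct/n$ for $i\ne j+1$. Combining these relations proves (ii).
\end{proof}

Maxima and sums of such functions, placed on disjoint cylinders, encode an arbitrary closed cone.

\begin{lemma}
\label{func}
Let $Z$ be a non-Asplund Banach space, and $\Lambda$ be a relatively closed cone in $P$. There exist $6$-Lipschitz functions $f_1,\ldots,f_n:Z\to\R$, vanishing at $0$, with the following properties.
\begin{enumerate}
\item If $\la\in\Lambda$, then $\sum_{i=1}^nD_{\la_i}f_i\ge0$.
\item If $\la\in P\setminus\Lambda$, there is a $K>0$ such that, for any $z_1,\ldots,z_n\in Z$ and $t>0$, some $h\in Z$ satisfies
\[
\|h\|\le Kt,\qquad D_{\la_i}f_i(z_i+h)\le D_{\la_i}f_i(z_i)-t\quad(i=1,\ldots,n).
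\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Lambda=P$, take $f_i:=0$. Assume that $\Lambda\ne P$.

\emph{Step 1: covering the complement.}
There are positive numbers $\alpha_{mj}$ $(m\in\N,\ j=1,\ldots,n)$ such that
\begin{equation}
\label{cover}
P\setminus\Lambda=\bigcup_{m\in\N}G_m,\qquad
G_m:=\{\la\in P\mid\la_j>\alpha_{mj}\la_{j+1}\ (j=1,\ldots,n)\}.
\end{equation}
Indeed, write $r_j(\la):=\la_j/\la_{j+1}$. Given $\bar\la\in P\setminus\Lambda$ and $\delta\in(0,1)$, choose rationals $\alpha_j$ with $(1-\delta)r_j(\bar\la)<\alpha_j<r_j(\bar\la)$. If $r_j(\la)>\alpha_j$ for all $j$, then the quotients $r_j(\la)/r_j(\bar\la)$ exceed $1-\delta$ and have product $1$. They are therefore less than $(1-\delta)^{1-n}$. For small $\delta$, this places $\la/\la_1$ so close to $\bar\la/\bar\la_1$ that $\la\notin\Lambda$. There are only countably many rational tuples, and \eqref{cover} follows, with repetitions allowed.

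\emph{Step 2: a separable subspace.}
Choose a closed separable subspace $Y\subset Z$ with nonseparable dual, and take $T$ and $y_\sigma$ from Theorem~\ref{Ste}. We first construct the functions on $Y$.

Choose words $\pi_{mj}$ with pairwise disjoint cylinders, for instance distinct words of the form $0\ldots01$. Using concatenation, define
\[
(T_{mj}y)(\omega):=(Ty)(\pi_{mj}\omega),\qquad y^{mj}_\sigma:=y_{\pi_{mj}\sigma}.
\]
Then $\|T_{mj}\|\le1$ and, as $|\sigma|\to\infty$,
\begin{equation}
\label{indep}
\|T_{mj}y_\sigma^{mj}-\chi_\sigma\|\to0,\qquad
\|T_{m'j'}y_\sigma^{mj}\|\to0\quad\text{if }(m',j')\ne(m,j).
\end{equation}
Let $g_1^{mj},\ldots,g_n^{mj}$ be given by Lemma~\ref{block} for $j$ and $\alpha_{mj}$, and set
\begin{equation}
\label{series}
f_i(y):=\sum_{m=1}^\infty2^{-m}\max_{1\le j\le n}g_i^{mj}(T_{mj}y)\qquad(y\in Y).
\end{equation}
These functions are $3$-Lipschitz and vanish at $0$. The function $D_{\la_i}f_i$ is given by the same formula with $D_{\la_i}g_i^{mj}$ in place of $g_i^{mj}$.

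Let $\la\in\Lambda$. For every $m$, there is a $j$ with $\la_j\le\alpha_{mj}\la_{j+1}$. Bound the $m$th maximum from below by its $j$th entry and sum over $i$. Lemma~\ref{block}(i) then gives (i) on $Y$.

Now let $\la\in G_m$. Put $c_j:=1-\alpha_{mj}\la_{j+1}/\la_j\in(0,1)$ and $c:=\min_jc_j$. Let $z_1,\ldots,z_n\in Y$ and $t>0$. For each $j$, apply Lemma~\ref{block}(ii) to the functions $g_i^{mj}$ and the points $u_i:=T_{mj}z_i$. This gives words $\sigma_{jk},\tau_{jk}$ and functions $h_{jk}$. Set
\[
b_k:=t\sum_{j=1}^n\big(y^{mj}_{\sigma_{jk}}+c_jy^{mj}_{\tau_{jk}}\big).
\]
Then $\|b_k\|\le4nt$. By \eqref{indep}, $T_{mj}b_k-h_{jk}\to0$, and $T_{m'j}b_k\to0$ for $m'\ne m$.

Replace $z_i$ by $z_i+b_k$ in the series for $D_{\la_i}f_i$. The increment of the $j$th entry of the $m$th maximum tends to $-c_jt/n$. The increments of all other maxima tend to zero and are bounded in absolute value by $12nt$. By dominated convergence,
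\[
\limsup_{k\to\infty}D_{\la_i}f_i(z_i+b_k)\le D_{\la_i}f_i(z_i)-2^{-m}ct/n\qquad(i=1,\ldots,n).
\]
For large $k$, all $n$ functions thus decrease by at least $2^{-m-1}ct/n$. Since $t$ is arbitrary, (ii) holds on $Y$ with $K:=2^{m+3}n^2/c$.

\emph{Step 3: extension to $Z$.}
We use McShane's formula \cite{McS} with twice the Lipschitz constant:
\[
\tilde f_i(z):=\inf_{y\in Y}\big(f_i(y)+6\|z-y\|\big).
\]
This is a $6$-Lipschitz extension of $f_i$, and $D_\mu\tilde f_i(z)=\inf_{y\in Y}(D_\mu f_i(y)+6\|z-y\|)$.

Let $\la\in\Lambda$, $z\in Z$ and $v_1,\ldots,v_n\in Y$. Let $v$ be a point nearest to $z$ among $v_1,\ldots,v_n$. Then $\|v_i-v\|\le2\|z-v_i\|$, and so
\[
\sum_{i=1}^n\big(D_{\la_i}f_i(v_i)+6\|z-v_i\|\big)\ge\sum_{i=1}^nD_{\la_i}f_i(v)\ge0.
\]
Taking infima proves (i) for the extensions.

Finally, let $\la\notin\Lambda$, $z_1,\ldots,z_n\in Z$ and $t>0$. Choose $v_i\in Y$ with $D_{\la_i}f_i(v_i)+6\|z_i-v_i\|\le D_{\la_i}\tilde f_i(z_i)+t$. Step~2 gives an $h\in Y$ with $\|h\|\le2Kt$ and $D_{\la_i}f_i(v_i+h)\le D_{\la_i}f_i(v_i)-2t$ for all $i$. Hence
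\[
D_{\la_i}\tilde f_i(z_i+h)\le D_{\la_i}f_i(v_i+h)+6\|z_i-v_i\|\le D_{\la_i}\tilde f_i(z_i)-t,
\]
and the extensions satisfy (ii) with the constant $2K$.
\end{proof}

We can now show that, outside Asplund spaces, Lemma~\ref{closed}(i) is the only restriction on $\Lambda(\Omega_1,\ldots,\Omega_n)$.

\begin{theorem}[Prescribed extremal dilations]
\label{main}
Let $X$ be non-Asplund, and $\Lambda$ be a relatively closed cone in $P$. There exist closed sets $\Omega_1,\ldots,\Omega_n$ containing $0$, each of them the epigraph or hypograph of a Lipschitz function on a closed hyperplane, with the following properties.
\begin{enumerate}
\item If $\la\in\Lambda$, then $\{\la_1\Omega_1,\ldots,\la_n\Omega_n\}$ is extremal at $0$ with $\rho=+\infty$.
\item If $\la\in P\setminus\Lambda$, then this collection is transversal at $0$. Moreover, there is a $\kappa>0$ such that, for all $x,a_1,\ldots,a_n\in X$,
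\begin{equation}
\label{eb}
d\Big(x,\bigcap_{i=1}^n(\la_i\Omega_i-a_i)\Big)\le\kappa\max_{1\le i\le n}d(x,\la_i\Omega_i-a_i).
\end{equation}
\end{enumerate}
In particular, $\Lambda(\Omega_1,\ldots,\Omega_n)=\Lambda$.
\end{theorem}

\begin{proof}
After renorming, $X=Z\times\R$ with the maximum norm, where $Z$ is a closed hyperplane. The space $Z$ is not Asplund, because intersecting a separable subspace with $Z$ preserves nonseparability of its dual. Take $f_1,\ldots,f_n$ from Lemma~\ref{func}. Put $\beta_i:=1$ for $i<n$, $\beta_n:=1-n$, and
\[
\Omega_i:=\{(z,r)\in Z\times\R\mid f_i(z)\le\beta_ir\}.
\]
For $\la\in P$, we have $\la_i\Omega_i=\{\psi_i\le0\}$, where $\psi_i(z,r):=D_{\la_i}f_i(z)-\beta_ir$ is $(n+5)$-Lipschitz.

(i) Let $\la\in\Lambda$ and $\eps>0$. If $(z,r)\in\la_i\Omega_i$ for all $i<n$ and $(z,r+\eps)\in\la_n\Omega_n$, then $\sum_iD_{\la_i}f_i(z)\le(1-n)\eps<0$. This contradicts Lemma~\ref{func}(i). So translating the last set by $(0,-\eps)$ makes the intersection empty.

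(ii) Let $\la\notin\Lambda$, and denote the maximum in \eqref{eb} by $\delta$. There is nothing to prove if $\delta=0$. Otherwise, $\psi_i(x+a_i)\le t:=(n+5)\delta$ for all $i$. By Lemma~\ref{func}(ii), there is an $h\in Z$ with $\|h\|\le Kt$ and $\psi_i(x+a_i+(h,0))\le0$ for all $i$. This proves \eqref{eb} with $\kappa:=(n+5)K$. Given $x_i\in\la_i\Omega_i$, apply \eqref{eb} with $x=0$ and $x_i+a_i$ in place of $a_i$. This yields transversality with the constant $1/\kappa$.
\end{proof}

\begin{remark}
For $n=2$, the set of all $\mu>0$ for which $\{\mu\Omega_1,\Omega_2\}$ is approximately stationary can be any relatively closed subset of $(0,+\infty)$, for example a Cantor set. Choosing $\{1\}$ gives an extremal pair that becomes transversal when either set alone is enlarged or shrunk by any factor.
\end{remark}

\section{Families of translations}
\label{S4}

We now consider the families $\Xi(\Omega):=\{\Omega-a\mid a\in X\}$, which link Definition~\ref{D2} to the conventional model in \cite{CKT}. Stationarity of $\{\Xi(\Omega_1),\Xi(\Omega_2)\}$ means that the two sets can be moved into almost tangential positions.

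In a Euclidean space, a ball of radius $2$ and the exterior of a ball of radius $1$ are in such a position when the spheres touch internally. The next lemma provides a norm for which they never are.

\begin{lemma}[Renorming]
\label{norm}
A separable Banach space $Y$ with nonseparable dual has an equivalent norm $p$ with the following property. Whenever $x,y,a\in Y$, $p(x)\le2$, $p(y)\ge1$ and $p(a)<1/4$, there is an $h\in Y$ such that
\[
p(h)\le36p(a),\qquad p(x+h)\le2,\qquad p(y+a+h)\ge1.
\]
\end{lemma}

\begin{proof}
Take $T$ and $y_\sigma$ from Theorem~\ref{Ste}, and $q$ from \eqref{q}. Let $W$ consist of the empty word and all words ending in $1$. We identify $\sigma\in W$ with the point $\sigma00\ldots$ of $\Delta$, and write $\tau\preceq\sigma$ if the word $\sigma$ begins with $\tau$. For nonempty $\sigma\in W$, let $\sigma^-$ be its longest proper initial segment belonging to $W$. Then $q(\sigma)-q(\sigma^-)=s_{|\sigma|}$. Define linear functionals on $C(\Delta)$ recursively by
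\[
L_\emptyset u:=0,\qquad L_\sigma u:=e^{-s_{|\sigma|}}L_{\sigma^-}u+u(\sigma)-u(\sigma^-).
\]
We claim that, for $\tau\preceq\sigma$ in $W$,
\begin{equation}
\label{osc}
\big|L_\sigma u-e^{q(\tau)-q(\sigma)}L_\tau u\big|\le2M,\qquad
M:=\max_{\xi\in W,\ \tau\preceq\xi\preceq\sigma}|u(\xi)-u(\tau)|.
\end{equation}
Indeed, put $b_\xi:=L_\xi u-e^{q(\tau)-q(\xi)}L_\tau u-(u(\xi)-u(\tau))$. Then $b_\tau=0$, and each subsequent $\xi$ between $\tau$ and $\sigma$ satisfies
\[
b_\xi=e^{-s_{|\xi|}}b_{\xi^-}-(1-e^{-s_{|\xi|}})\big(u(\xi^-)-u(\tau)\big).
\]
By induction, $|b_\xi|\le M$, and \eqref{osc} follows. Taking $\tau=\emptyset$ shows that $\|L_\sigma\|\le4$. Set
\[
p_\sigma(y):=|L_\sigma Ty|+\tfrac1{20}e^{-q(\sigma)}\|y\|,\qquad p(y):=\sup_{\sigma\in W}p_\sigma(y).
\]
Then $p$ is a norm with $\frac1{20}\|y\|\le p(y)\le\frac{81}{20}\|y\|$.

Let $x,y,a$ be as in the statement. If $a=0$, take $h:=0$. Otherwise, put $t:=4p(a)\in(0,1)$ and $\theta:=1-t/2$. Choose $\tau\in W$ with $p_\tau(y)>1-t/50$, and $\eta\in\{-1,1\}$ with $\eta L_\tau Ty\ge0$. Choose $j_k>|\tau|$ with $j_k\to\infty$ and $e^{-s_{j_k}}\to\theta$. Let $\sigma_k:=\tau0\ldots01$ have length $j_k$, and set $h_k:=\eta ty_{\sigma_k}$. Thus $\sigma_k^-=\tau$, $[\sigma_k]\to\tau$ and $\|h_k\|\le2t$.

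For $\xi\in W$, we have $\chi_{\sigma_k}(\xi)=1$ exactly when $\sigma_k\preceq\xi$. By the recursion, $L_\xi\chi_{\sigma_k}=e^{q(\sigma_k)-q(\xi)}\le1$ in this case, and $L_\xi\chi_{\sigma_k}=0$ otherwise. Below, $o(1)$ denotes quantities tending to zero as $k\to\infty$, uniformly in $\xi$. By Theorem~\ref{Ste},
\[
L_\xi Th_k=\eta tL_\xi\chi_{\sigma_k}+o(1).
\]
By \eqref{osc} and continuity of $Tx$ and $Ty$,
\[
L_\xi Tz=e^{q(\tau)-q(\xi)}L_\tau Tz+o(1)\qquad(z\in\{x,y\},\ \sigma_k\preceq\xi).
\]
Here $e^{q(\tau)-q(\xi)}\le e^{-s_{j_k}}$, with equality for $\xi=\sigma_k$. Adding $h_k$ to the argument changes the second summand of $p_\xi$ by at most $t/10$. Consequently,
\begin{align*}
p_\xi(x+h_k)&\le p_\xi(x)+t/10+o(1)&&\text{if }\sigma_k\not\preceq\xi,\\
p_\xi(x+h_k)&\le\theta p_\tau(x)+t+t/10+o(1)&&\text{if }\sigma_k\preceq\xi,\\
p_{\sigma_k}(y+h_k)&\ge\theta p_\tau(y)+t-t/10+o(1).
\end{align*}
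We have $\theta p_\tau(x)+t\le2\theta+t=2$ and $\theta p_\tau(y)+9t/10>1+19t/50$. Hence, for a large $k$,
\[
p(x+h_k)\le2+t/8,\qquad p(y+h_k)\ge1+3t/8.
\]
Choose $h$ with $p(h-h_k)\le t/8$ and $p(x+h)\le2$. Then $p(y+a+h)\ge1+3t/8-t/8-t/4=1$, and $p(h)\le81t/10+t/8<9t=36p(a)$.
\end{proof}

\begin{remark}
Leach \& Whitfield \cite{LW} showed that such a space $Y$ has an equivalent rough norm. Lemma~\ref{norm} strengthens this. Let $p(y)=1$, apply the lemma with $x:=2y$ and $a:=-\eps y$ for small $\eps>0$, and put $u:=h-\eps y$. A norming functional of $y$ is nonpositive at $h$, so $p(y-u)\ge1+\eps$. Therefore $p(y+u)+p(y-u)-2\ge\eps\ge p(u)/37$, which means that $p$ is rough. Roughness alone is not sufficient: the standard norm of $\ell_1$ is rough, but the conclusion of the lemma fails for it at $y=e_1$, $x=2e_1$.
\end{remark}

\begin{theorem}[Stationarity of families of translations]
\label{trans}
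The space $X$ is Asplund if and only if $\{\Xi(\Omega_1),\Xi(\Omega_2)\}$ is stationary at $0$ for all nonempty closed sets $\Omega_1,\Omega_2$ such that $\Omega_1$ is bounded and $\Omega_2\ne X$. The equivalence remains true if $\Omega_1$ is required to be convex.
\end{theorem}

\begin{proof}
Let $X$ be Asplund, and $\bx$ be a boundary point of $\Omega_2$. The pair $\{\{\bx\},\Omega_2\}$ is extremal at $\bx$. By Theorem~\ref{EEP}, there are $x_2\in\Omega_2$ and $x^*\in N^F_{\Omega_2}(x_2)$ with $\|x^*\|=1$. Set $A_2:=\Omega_2-x_2$. Given $\eps>0$, choose $\rho\in(0,\eps)$ such that $x^*\le\eps\rho/4$ on $A_2\cap(\rho\B)$. Choose $x_1\in\Omega_1$ and $b\in\eps\rho\B$ with
\[
\langle x^*,x_1\rangle<\inf_{\Omega_1}x^*+\eps\rho/4,\qquad\langle x^*,b\rangle>\eps\rho/2.
\]
Then $x^*>\eps\rho/4$ on $A_1:=\Omega_1-x_1+b$. Thus $A_1\cap A_2\cap(\rho\B)=\emptyset$, while $d(0,A_i)<\eps\rho$ for $i=1,2$.

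Now let $X$ be non-Asplund, and $Y$ be a closed separable subspace with nonseparable dual. An equivalent norm on $Y$ extends to an equivalent norm on $X$ (see \cite{DGZ}), so we may assume that the norm of $X$ restricts to the norm from Lemma~\ref{norm}. Put
\begin{gather*}
S:=\{y\in Y\mid\|y\|\ge1\},\qquad V:=\{v\in X\mid\|v\|\le3d(v,Y)\},\\
\Omega_1:=\{y\in Y\mid\|y\|\le2\},\qquad\Omega_2:=\operatorname{cl}(S+V).
\end{gather*}
If $b=y+v$ with $y\in S$ and $v\in V$, then $\|v\|\le3d(b,Y)\le3\|b\|$, and so $1\le\|y\|\le4\|b\|$. Hence $0\notin\Omega_2$.

We claim that, for any $v\in V$ and $a\in X$, there is a $w\in Y$ such that
\begin{equation}
\label{V}
\|w\|\le20\|a\|,\qquad v+a-w\in V.
\end{equation}
Put $v':=v+a$ and $\delta:=d(v',Y)$. Then $\|v'\|\le3\delta+4\|a\|$. If $\|v'\|\le3\delta$, take $w:=0$. Otherwise, choose $v''\in v'+Y$ with $\|v''\|\le2\delta$, and set
\[
\gamma:=\frac{\|v'\|-3\delta}{\|v'\|-2\delta}\in(0,1],\qquad w:=\gamma(v'-v'').
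\]
Then $\|v'-w\|\le(1-\gamma)\|v'\|+2\gamma\delta=3\delta$, so $v'-w\in V$. Also,
$\|w\|\le4\|a\|\,(\|v'\|+2\delta)/(\|v'\|-2\delta)\le20\|a\|$. This proves the claim.

Let $\eps:=1/1441$, $\rho\in(0,\eps)$ and $r:=\eps\rho$. Suppose that $d(0,\Omega_i-a_i)<r$ for $i=1,2$. Choose $x\in\Omega_1$, $y\in S$ and $v\in V$ with $\|x-a_1\|<r$ and $\|y+v-a_2\|<r$. The vector $a:=a_2-y-v+x-a_1$ has norm less than $2r$, so \eqref{V} holds with some $w\in Y$ satisfying $\|w\|<40r<1/4$. Lemma~\ref{norm} gives an $h\in Y$ with $\|h\|<1440r$, $x+h\in\Omega_1$ and $y+w+h\in S$. For $u:=x-a_1+h$, we obtain $\|u\|<1441r=\rho$ and
\[
a_1+u=x+h\in\Omega_1,\qquad a_2+u=(y+w+h)+(v+a-w)\in\Omega_2.
\]
Hence $\{\Xi(\Omega_1),\Xi(\Omega_2)\}$ is not stationary at $0$.
\end{proof}

\section{Primal characterizations of Asplund spaces}
\label{S5}

Let $\mathcal G$ be a mapping, with values of any nature, defined on the closed subsets of $X$ containing $0$. We call it \emph{scale-free} if $\mathcal G(\mu\Omega)=\mathcal G(\Omega)$ for all $\Omega$ and $\mu>0$. We say that it \emph{determines approximate stationarity} if the values $\mathcal G(\Omega_1),\ldots,\mathcal G(\Omega_n)$ determine whether $\{\Omega_1,\ldots,\Omega_n\}$ is approximately stationary at $0$.

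If $N$ is any tangent or normal cone construction satisfying \eqref{inv}, then
\begin{equation}
\label{G}
\mathcal G(\Omega):=\big\{(N_\Omega(x_k))_{k\in\N}\mid\Omega\ni x_k\to0\big\}
\end{equation}
is scale-free. The same is true for sets of $\eps$-normals and for any combination of such constructions. Thus scale-free mappings cover both point-based and fuzzy criteria.

\begin{theorem}[Characterizations of Asplund spaces]
\label{char}
For a Banach space $X$ and any fixed $n>1$, the following assertions are equivalent.
\begin{enumerate}
\item $X$ is Asplund.
\item Every collection of $n$ closed sets that is extremal under magnification at a point is approximately stationary at that point.
\item If closed sets $\Omega_1,\ldots,\Omega_n$ are extremal at $0$, then $\{2\Omega_1,\Omega_2,\ldots,\Omega_n\}$ is approximately stationary at $0$.
\item Some scale-free mapping determines approximate stationarity.
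\item The translates of any nonempty bounded closed set and those of any nonempty proper closed subset of $X$ form a pair of families stationary at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence of (i) and (v) is Theorem~\ref{trans}. If $X$ is Asplund, then (ii) and (iii) follow from Theorem~\ref{asp}, and (iv) follows from Theorem~\ref{EEP} with $N:=N^F$ in \eqref{G}.

If $X$ is not Asplund, apply Theorem~\ref{main} with $\Lambda:=\{(t,\ldots,t)\mid t>0\}$. Then $\{\Omega_1,\ldots,\Omega_n\}$ is extremal at $0$, while $\{2\Omega_1,\Omega_2,\ldots,\Omega_n\}$ is transversal there. So (iii) fails. Every scale-free mapping takes the same values on the two collections, so (iv) fails. By Lemma~\ref{closed}(ii), the second collection is extremal under magnification at $0$, so (ii) fails as well.
\end{proof}

\begin{remark}
\begin{enumerate}
\item In any Banach space, extremality under magnification implies fuzzy separation of the original sets by Clarke normals. This follows from Theorem~\ref{FEP} and \eqref{inv} as in the proof of Theorem~\ref{asp}. In every non-Asplund space, this hypothesis is strictly weaker than approximate stationarity.
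\item Transversality does have primal characterizations in arbitrary Banach spaces; see, e.g., \cite{ABR}. They compare displacements in the different sets on a common scale. The equivalence of (i) and (iv) shows that this feature cannot be removed.
\item The number $2$ in assertion (iii) can be replaced by any positive number other than $1$, with the same proof.
\end{enumerate}
\end{remark}

\end{document}
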